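# GREEDY COORDINATE DESCENT INSIDE BREGMAN ITERATION FOR ℓ¹ MINIMIZATION; A SHARP ACCURACY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Osher solve the Basis Pursuit problem by a Bregman iteration whose subproblems are treated inexactly by greedy coordinate descent. We determine how inexact these solves may be when each starts from the previous iterate. Accuracy is measured by the fraction θ of its initial energy gap that a solve leaves. For every θ > 1/9 and every sufficiently small step tolerance, we construct a problem with normalized columns on which their method, started from zero, leaves at most the fraction θ in every solve and yet enters a cycle of period two. The constant is sharp: for θ < 1/9, the iteration converges linearly on every consistent problem, with any inner solver.

*Key words and phrases.* Basis Pursuit, Bregman iteration, greedy sweep, inexact solve, lower bound.

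## 1. Introduction.

We consider the Basis Pursuit problem

$$\min_{u\in\mathbb R^n}|u|_1\quad\text{subject to } Au=f. \tag{1}$$

Bregman iteration reduces (1) to a sequence of lasso problems, and it terminates if these are solved exactly [15]. Li and Osher [10] treat them by coordinate descent, always updating the coordinate that would move the farthest. They attribute part of the speed of their method to stopping the subproblems early. Their convergence theorems concern a single subproblem and do not say how early one may stop.

We show that the critical amount of work is a ninefold reduction of the energy gap in each warm-started solve. Any fixed larger reduction guarantees convergence (Theorem 2.2). Our main result is that no smaller reduction does, even for the greedy method of [10] started from zero (Theorem 4.1).

The same constant is known as a sufficient condition for linear saddle point systems [1, 2], and cyclic sweeps are known to cause divergence [3]. One could hope that a greedy sweep is safer. Indeed, the extremal behavior requires a solve to reverse its error while keeping a third of its length, and we show that matching pursuit can never do this. Our example gets around the obstruction by using the kink of the ℓ¹ norm to control the sweep pattern.

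### 1.1. The algorithm.

Let $\lambda>0$ be the penalty parameter of [10] and put $\mu=1/(2\lambda)$. Up to a constant factor, the $k$th subproblem is to minimize

$$E_k(u)=\mu|u|_1+\tfrac12\|Au-f^k\|^2 .$$

Write $\operatorname{shrink}(x,\mu)=\operatorname{sign}(x)\max(|x|-\mu,0)$. For a matrix with unit columns and a tolerance $\tau>0$, the method is as follows.

**Algorithm** (*Bregman iteration with greedy sweeps*):

> Initialize: $u^0=0$, $f^0=0$.
> For $k=0,1,2,\dots$, set $u=u^k$ and repeat
> &emsp; $\delta=\operatorname{shrink}(u+A^\top(f^k-Au),\mu)-u$;
> &emsp; $j=\arg\max_i|\delta_i|$;
> &emsp; $u_j\leftarrow u_j+\delta_j$
> until the step just taken has $|\delta_j|\le\tau$. Then set
> $$u^{k+1}=u,\qquad f^{k+1}=f+f^k-Au^{k+1}. \tag{2}$$

We call the inner loop *solve $k$*, and we call $\delta_i$ the *proposal* of coordinate $i$. The selection rule and the stopping test are those of [10]. That paper does not spell out how successive solves are started; we use the usual warm start throughout.

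Solve $k$ is *θ-accurate* if

$$E_k(u^{k+1})-\min E_k\le\theta\,\big(E_k(u^k)-\min E_k\big). \tag{3}$$

### 1.2. Outline.

In §2 we explain the constant and prove convergence for $\theta<1/9$. In §3 we construct a cycle of greedy sweeps. In §4 we make the algorithm reach this cycle from zero, which gives the lower bound. We compare with earlier results in §5 and conclude in §6.

## 2. Solving the subproblems inexactly.

### 2.1. Two small examples.

Let $r^k=f^k-Au^{k+1}$ be the residual at the end of solve $k$. By (2), solve $k+1$ begins with the residual

$$f^{k+1}-Au^{k+1}=2r^k-r^{k-1},\qquad k\ge1. \tag{4}$$

Take $A=1$ and suppose that the iterates and the minimizers stay positive. The error of solve $k$ is then $x_k=r^k-\mu$, and its remaining gap is $x_k^2/2$. A solver that multiplies its initial error by $-1/3$ is $\frac19$-accurate. It produces $x_{k+1}=-(2x_k-x_{k-1})/3$, which has the solution $x_k=(-1)^k$.

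This solver overshoots on purpose, whereas a coordinate step is an exact minimization. Greedy sweeps can nevertheless cycle. Take $A=I_3$, $f=(5,3,2)$ and $\mu=\tau=5$. Nothing moves in solves 0 and 1. Each later solve takes one step, and its initial gap is $\|\delta\|^2/2$. Table 1 shows the result.

| $k$ | $u^k$ | $f^k$ | $\delta$ | Fraction of gap left |
|---|---|---|---|---|
| 2 | (0,0,0) | (10,6,4) | (5,1,0) | 1/26 |
| 3 | (5,0,0) | (10,9,6) | (0,4,1) | 1/17 |
| 4 | (5,4,0) | (10,8,8) | (0,−1,3) | 1/10 |
| 5 | (5,4,3) | (10,7,7) | (0,−2,−1) | 1/5 |
| 6 | (5,2,3) | (10,8,6) | (0,1,−2) | 1/5 |
| 7 | (5,2,1) | (10,9,7) | (0,2,1) | 1/5 |
| 8 | (5,4,1) | (10,8,8) | (0,−1,2) | 1/5 |

TABLE 1. Every solve is $\frac15$-accurate, but $(u^9,f^9)=(u^5,f^5)$.

The task in §3 and §4 is to bring $1/5$ down to $1/9$.

### 2.2. Convergence below the threshold.

Assume that $f$ is in the range of $A$. Let $\Phi^*$ be $\mu$ times the optimal value of (1), and define

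$$\mathcal L(u,y)=\mu|u|_1+\langle y,f-Au\rangle+\tfrac12\|f-Au\|^2,\qquad \Phi(y)=\min_u\mathcal L(u,y)\le\Phi^*.$$

With $y^k=f^k-f$, the functions $E_k$ and $\mathcal L(\cdot,y^k)$ differ by a constant. Put

$$\Delta_k=E_k(u^k)-\min E_k,\qquad \Delta_k'=E_k(u^{k+1})-\min E_k,\qquad D_k=\Phi^*-\Phi(y^k).$$

Let $\hat u^k$ minimize $E_k$, and write

$$v_k=f-Au^{k+1},\qquad \hat v_k=f-A\hat u^k,\qquad w_k=v_k-\hat v_k.$$

Then $y^{k+1}=y^k+v_k$.

**Lemma 2.1.** *For any choice of $u^{k+1}$, we have $\|w_k\|^2\le2\Delta_k'$ and*

$$3D_{k+1}+\Delta_{k+1}\le3D_k+9\Delta_k'-\|\hat v_k-w_k\|^2 .$$

*Proof.* We drop the index on $v,\hat v,w$. The optimality of $\hat u^k$ gives

$$\mathcal L(u,y^k)\ge\Phi(y^k)+\tfrac12\|(f-Au)-\hat v\|^2\quad\text{for all }u.$$

Taking $u=u^{k+1}$ proves the first claim. Adding $\langle v,f-Au\rangle$ to both sides and minimizing gives

$$\Gamma:=\Phi(y^{k+1})-\Phi(y^k)\ge\langle v,\hat v\rangle-\tfrac12\|v\|^2=\tfrac12\|\hat v\|^2-\tfrac12\|w\|^2.$$

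By the definitions, $D_{k+1}=D_k-\Gamma$ and $\Delta_{k+1}=\Delta_k'+\|v\|^2-\Gamma$. Therefore

$$\begin{aligned}3D_{k+1}+\Delta_{k+1}-3D_k&\le\Delta_k'+\|\hat v+w\|^2-2\|\hat v\|^2+2\|w\|^2\\&=\Delta_k'+4\|w\|^2-\|\hat v-w\|^2 .\end{aligned}$$

The first claim finishes the proof. □

**Theorem 2.2.** *Let $f$ be in the range of $A$, let $\mu>0$ and $0\le\theta<1/9$, and let $u^0,f^0$ be arbitrary. Suppose that $f^k$ is updated by (2) and that every solve, by whatever method, satisfies (3). Then $\|Au^k-f\|$ and the distance from $u^k$ to the solution set of (1) are $O(\varrho^{k/2})$, where $\varrho=(2+9\theta)/3<1$. The implied constant depends on the problem and the sequence.*

*Proof.* Put $V_k=3D_k+\Delta_k\ge0$. By Lemma 2.1,

$$V_{k+1}\le V_k-(1-9\theta)\big(\Delta_k+\|\hat v_k-w_k\|^2\big). \tag{5}$$

Hence $\Delta_k$, $w_k$ and $\hat v_k$ tend to zero.

Let $Q=\{x:\|A^\top x\|_\infty\le\mu\}$ and $x^k=y^k+\hat v_k$. The optimality conditions for $\hat u^k$ say that $x^k\in Q$ and $\mu|\hat u^k|_1=\langle x^k,f-\hat v_k\rangle$. It follows that $f-\hat v_k=A\hat u^k$ lies in the normal cone of $Q$ at $x^k$, and that

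$$\Phi(y^k)=\langle f,x^k\rangle-\tfrac12\|\hat v_k\|^2.$$

The polyhedron $Q$ has finitely many normal cones, all closed. So for large $k$ the cone at $x^k$ contains $f$ itself. Linear programming duality then gives $\langle f,x^k\rangle=\Phi^*$, and

$$D_k=\tfrac12\|\hat v_k\|^2\le\|\hat v_k-w_k\|^2+2\theta\Delta_k .$$

Thus $V_k\le3(\Delta_k+\|\hat v_k-w_k\|^2)$, and (5) gives $V_{k+1}\le\varrho V_k$ for large $k$.

Consequently $\|v_k\|=O(\varrho^{k/2})$ and $y^k$ is bounded. Also

$$\mu|u^{k+1}|_1-\Phi^*=\Delta_k'-D_k-\langle y^k,v_k\rangle-\tfrac12\|v_k\|^2=O(\varrho^{k/2}).$$

The solution set is the polyhedron $\{Au=f,\ \mu|u|_1\le\Phi^*\}$. By Hoffman's bound [7], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. This completes the proof. □

**Remark 1.** Condition (3) can be enforced without knowing $\min E_k$. It suffices to stop when the lasso duality gap is at most $\theta/(1-\theta)$ times the energy decrease achieved in the current solve.

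## 3. A cycle of greedy sweeps.

### 3.1. An obstruction.

When the coordinates in use stay away from zero, greedy coordinate descent acts on the error in the residual as matching pursuit [11]. Matching pursuit cannot imitate the scalar solver of §2.1. The proof uses the standard device of bounding the residual by the sum of the step lengths; see [5].

**Proposition 3.1.** *Let $a_1,\dots,a_n$ be unit vectors and let $x_0\ne0$. Let $x_{t+1}=x_t-\langle x_t,a_j\rangle a_j$, where $j$ maximizes $|\langle x_t,a_j\rangle|$. Then no $x_T$ equals $-qx_0$ with $q\ge1/3$.*

*Proof.* Suppose otherwise and take $T$ minimal. The step lengths $c_0,\dots,c_{T-1}$ are then positive, and $q<1$. Put $W_t=q\sum_{i<t}c_i+\sum_{t\le i<T}c_i$. Since

$$(1+q)x_t=q(x_t-x_0)+(x_t-x_T),$$

the greedy choice gives $(1+q)\|x_t\|^2\le c_tW_t$. As $1+q\ge2(1-q)$,

$$\frac{\|x_{t+1}\|^2}{\|x_t\|^2}=1-\frac{c_t^2}{\|x_t\|^2}\le1-\frac{2(1-q)c_t}{W_t}<\Big(\frac{W_{t+1}}{W_t}\Big)^2.$$

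Multiplying over $t$ and using $W_T=qW_0$ gives $q^2<q^2$, a contradiction. □

A prescribed order of steps can reverse a vector with less loss. Five successive projections onto lines $36^\circ$ apart keep the fraction $\cos^5(\pi/5)>1/3$ of its length. We will force the greedy rule to follow such an order on five large blocks of coordinates. A much smaller set of coordinates, called *gates*, will hold each block back until its turn.

### 3.2. The one-sided problem.

Let $G=A^\top A$ have unit diagonal, and put $g=A^\top(f^k-Au)-\mu\mathbf 1$. If $u\ge0$ and $g\ge-2\mu\mathbf 1$, the proposals and the update of coordinate $j$ are

$$\delta_i=\max(g_i,-u_i),\qquad u\leftarrow u+\delta_je_j,\qquad g\leftarrow g-\delta_jGe_j. \tag{6}$$

In particular $|\delta_i|\le|g_i|$. Moreover, a small $u_i$ limits a downward proposal however negative $g_i$ is. This lets us time the downward steps by their sizes.

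A *run* is a sequence of greedy steps (6) that ends with the first step of size at most $\tau$. We write $\|x\|_G^2=x^\top Gx$.

**Proposition 3.2.** *For every $\varepsilon>0$ there are a positive definite matrix $G$ with unit diagonal, a number $\tau\in(0.9,1)$, nonzero vectors $u^+\ne u^-$ with entries in $[0,1]$, and a vector $\varphi$ with the following properties. With $d=u^+-u^-$,*

$$\|\varphi\|_{G^{-1}}\le\varepsilon\|d\|_G .$$

*For $\omega=\pm1$, the run from $(u,g)=(u^{-\omega},\ \varphi+\frac34\omega Gd)$ ends at $u^\omega$ with a step of size exactly $\tau$, however ties are broken.*

We call this *run $\omega$*. It takes $g-\varphi$ from $\frac34\omega Gd$ to $-\frac14\omega Gd$, which is the reversal we want. The next two subsections prove the proposition.

### 3.3. The construction.

We use a small absolute constant $\kappa>0$ and a large integer $p$, chosen in that order. Implied constants are absolute unless we say otherwise. Set

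$$L_j=1-j\kappa,\qquad \rho=3^{-1/5},\qquad \zeta=\rho e^{\mathrm i\pi/5},\qquad \gamma_j=\operatorname{Re}\zeta^j .$$

Then $\zeta^5=-1/3$. Table 2 lists the values that we need.

| $j$ | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma_j$ | −1.9483 | −0.5974 | 0.4795 | 1.0078 | 1 | 0.6494 | 0.1991 | −0.1598 | −0.3359 |

TABLE 2. The numbers $\gamma_j$, rounded to four decimals.

Summing geometric series gives, for each $\alpha=1,\dots,5$,

$$\frac34\sum_{\alpha'=1}^5\gamma_{\alpha'-\alpha}-\sum_{1\le\alpha'<\alpha}\gamma_{\alpha'-\alpha}=\operatorname{Re}\frac1{1-\zeta}=:1+\eta,\qquad 0.014<\eta<0.015. \tag{7}$$

*Coordinates.* The *main* coordinates $1,\dots,M$ are divided into consecutive *stages* $P_1,\dots,P_7$, with

$$|P_s|=\lceil p^4/3\rceil\quad(s\le3),\qquad |P_s|=\lceil\rho^{2(s-3)}p^4\rceil\quad(s\ge4).$$

Stages 1, 2 and 3 together form *block* 1. For $s\ge4$, stage $s$ is block $s-2$. Block $\alpha$ thus has $m_\alpha=\rho^{2(\alpha-1)}p^4+O(1)$ elements. For $i\in P_s$ put

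$$\sigma_i=(-1)^i,\qquad c_i=L_{2s}-ip^{-5}=L_{2s}-O(1/p).$$

The $c_i$ are strictly decreasing. Set $\tau=c_M$.

The *gates* form eight groups $W_{s,\omega}$, where $4\le s\le7$ and $\omega=\pm1$. Each group has $p^2$ coordinates.

Let $u^\omega_i=c_i$ on the main coordinates with $\sigma_i=\omega$, and let all other entries of $u^\omega$ vanish. Then $d_i=\sigma_ic_i$ on the main coordinates, and $d$ vanishes on the gates.

*The matrix.* Put $F_1=L_3$, $F_2=L_5$ and $F_3=5$. The symmetric matrix $G$ has unit diagonal, and its only other nonzero entries are the following.

(a) For distinct $i,j$ in the same stage, $G_{ij}=1/p$.

(b) For $i,j$ in different blocks $\alpha,\alpha'$,
$$G_{ij}=(1-\kappa)\,\sigma_i\sigma_j\,\frac{\cos((\alpha-\alpha')\pi/5)}{\sqrt{m_\alpha m_{\alpha'}}}.$$

(c) For $w\in W_{s,\omega}$ and $i\in P_s$, $G_{wi}=2/p^2$.

(d) For $w\in W_{s,\omega}$ and $i\in P_t$ with $t\le3$, $G_{wi}=\omega\sigma_iF_t\big/\sum_{j\in P_t}c_j$.

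**Lemma 3.3.** *Let $S_s(x)=\sum_{i\in P_s}x_i$. For large $p$ and all $x$,*

$$x^\top Gx\ge\frac\kappa2\|x\|^2+\frac1{2p}\sum_sS_s(x)^2 .$$

*Proof.* The entries (a) contribute at least $p^{-1}(\sum_sS_s^2-\|x\|^2)$.

Let $z_\alpha=m_\alpha^{-1/2}\sum\sigma_ix_i$, with the sum over block $\alpha$. The entries (b) contribute

$$(1-\kappa)\Big(\Big|\sum_\alpha z_\alpha e^{\mathrm i\alpha\pi/5}\Big|^2-\sum_\alpha z_\alpha^2\Big)\ge-(1-\kappa)\|x\|^2 .$$

Let $x^{(s)}$ be the restriction of $x$ to $W_{s,1}\cup W_{s,-1}$. The entries (c) contribute at least

$$-\frac{4\sqrt2}{p}\sum_{s\ge4}|S_s|\,\|x^{(s)}\|\ge-\frac1{2p}\sum_sS_s^2-\frac{16}p\|x\|^2 .$$

The entries (d) form a matrix of Frobenius norm $O(1/p)$. Adding these bounds to the diagonal contribution $\|x\|^2$ proves the lemma. □

*The planned run.* In run $\omega$ we plan the following steps. "Doing a stage" means moving its coordinates $i$, in increasing order, by $\omega\sigma_ic_i$. Thus $i$ *rises* from $0$ to $c_i$ if $\sigma_i=\omega$, and it *falls* from $c_i$ to $0$ otherwise.

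1. For $s=4,\dots,7$, raise each gate in $W_{s,\omega}$ to $L_3+L_5+L_{2s-1}$. These are the *active* gates.
2. Do stage 1, then lower each active gate by $L_3$.
3. Do stage 2, then lower each active gate by $L_5$.
4. Do stage 3.
5. For $s=4,\dots,7$, lower each gate in $W_{s,\omega}$ from $L_{2s-1}$ to $0$, then do stage $s$.

This plan leads from $u^{-\omega}$ to $u^\omega$. Its step sizes are nonincreasing, and only the last is at most $\tau$. We take $\kappa$ small enough that $\tau>0.9$ and that the steps in item 1 exceed $2.9$. Consecutive gate steps commute, because the gate columns are mutually orthogonal.

*The offset.* Along the plan,

$$g=\varphi+\tfrac34\omega Gd-G(u-u^{-\omega}). \tag{8}$$

Each entry of $\varphi$ is fixed by one equation.

- For $w\in W_{s,\omega}$, we require $g_w=L_3+L_5+L_{2s-1}$ at the start of run $\omega$.
- For a main coordinate $i$, we require $g_i=c_i$ just before its step in the run in which it rises.

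### 3.4. The greedy rule follows the plan.

*Proof of Proposition 3.2.* We compute $g$ along the plan, and then compare the proposals. We repeatedly use the fact that a sum of $\sigma_jc_j$ over consecutive indices has absolute value at most 1.

*Step 1: the gates.* Let $w\in W_{s,\omega}$, and consider run $\omega$. Its first proposal is the planned rise, after which $g_w=0$.

By (d), stage 1 lowers $g_w$ monotonically to $-L_3$. The planned step restores $g_w=0$. Stage 2 then lowers it to $-L_5$, and the planned step restores it again. Now $u_w=L_{2s-1}$, and stage 3 lowers $g_w$ to $-5$.

During stages 1 and 2, therefore, $|\delta_w|$ is at most $L_3$ and $L_5$ respectively. From stage 3 until the gate returns to zero, $|\delta_w|\le L_{2s-1}$, with equality once stage 3 is complete. After its return, $g_w\le-4+O(p^{-2})$, so $\delta_w=0$.

Next let $F=F_1+F_2+F_3$. We have $\omega(Gd)_w=F+O(p^{-2})$. In run $-\omega$, the value $g_w$ starts at $L_3+L_5+L_{2s-1}-\frac32F+O(p^{-2})$ and increases by at most $F+O(p^{-2})$. It stays below $-\frac12+O(p^{-2})$, so $\delta_w=0$ throughout that run.

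In summary, each gate proposes its planned step when that step is due. At other times its proposal is smaller than the current planned step.

*Step 2: the values of $g$ on the main coordinates.* Fix a moment of run $\omega$ and a coordinate $i\in P_s$ in block $\alpha$. We use the following notation.

- $\chi_i$ is 1 if $i$ has moved, and 0 otherwise.
- $C_{\alpha'}$ is the sum of $c_j$ over block $\alpha'$, and $q_{\alpha'}C_{\alpha'}$ is the sum over those of its coordinates that have moved.
- $h_s\ge0$ is the mean of $u$ over $W_{s,\omega}$, with $h_s=0$ for $s\le3$.

The entries (a) and (d) contribute $O(1/p)$ to (8). Hence

$$g_i=\varphi_i+\omega\sigma_i\xi_i-2h_s+O(1/p), \tag{9}$$

where

$$\xi_i=(\tfrac34-\chi_i)c_i+(1-\kappa)\sum_{\alpha'\ne\alpha}\frac{\cos((\alpha'-\alpha)\pi/5)}{\sqrt{m_\alpha m_{\alpha'}}}\,C_{\alpha'}\,(\tfrac34-q_{\alpha'}).$$

Up to an error $O(\kappa+1/p)$, this equals $\frac34-\chi_i+\sum_{\alpha'\ne\alpha}\gamma_{\alpha'-\alpha}(\frac34-q_{\alpha'})$.

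Just before the step of $i$, we have $h_s=0$, the earlier blocks are complete, and the later ones are untouched. So (7) and the definition of $\varphi_i$ give

$$\varphi_i=\bar\varphi_s+O(1/p),\qquad\bar\varphi_s=-\eta+O(\kappa+1/p), \tag{10}$$

where $\bar\varphi_s$ depends only on the stage.

Now choose $\kappa$, and then $p$, so that the accumulated errors are below $0.01$. To this accuracy,

$$g_i\approx x_i-2h_s\ \ \text{if $i$ rises},\qquad g_i\approx-x_i-2\eta-2h_s\ \ \text{if $i$ falls}, \tag{11}$$

where

$$x_i=\begin{cases}1+\sum_{\alpha'<\alpha}\gamma_{\alpha'-\alpha}(1-q_{\alpha'})&\text{before the step of } i,\\[2pt] -\sum_{\alpha'>\alpha}\gamma_{\alpha'-\alpha}\,q_{\alpha'}&\text{after it.}\end{cases}$$

The blocks move in order. The first expression therefore lies in the convex hull of the numbers $1+\gamma_{-1}+\dots+\gamma_{-j}$, and the second in that of the numbers $-(\gamma_1+\dots+\gamma_j)$, for $0\le j\le4$. By Table 2,

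$$x_i\in[-0.06,\,2.49]\ \text{ before the step},\qquad x_i\in[-0.85,\,0]\ \text{ after it}. \tag{12}$$

*Step 3: the proposals of the main coordinates.* There are three cases.

Suppose that $i$ has already moved. Then $h_s=0$, and (11) and (12) give $|\delta_i|\le|g_i|<0.9$. This is smaller than every planned step.

Suppose that $i$ is waiting to fall. Then $g_i<0.1$ and $u_i=c_i$, so $|\delta_i|\le c_i$. This is smaller than every earlier planned step. When its turn comes, $g_i\le-1-2\eta+0.01<-1$, so $\delta_i=-c_i$ as planned.

Suppose finally that $i$ is waiting to rise, so that $\delta_i=\max(g_i,0)$. During item 1 of the plan, $g_i\le2.5<2.9$. After item 1 we distinguish three periods.

- If $s\ge4$ and stage $s-1$ is not complete, then $h_s\ge L_{2s-1}>0.9$. Hence $g_i\le2.5-1.8<0.9$.
- At any other time before stage $s$ begins, $\xi_i$ already has the value that it will have at the turn of $i$. By (9), $g_i\le c_i+O(1/p)<L_{2s-1}$. The current planned step is at least $L_{2s-1}$.
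- During stage $s$, let $j<i$ be the coordinate that is due. Only the entries (a) affect $g_i$ between now and its turn, so
$$g_i=c_i+\frac1p\sum_{l=j}^{i-1}\omega\sigma_lc_l\le c_i+\frac{c_j-c_i}{p}<c_j .$$
The first inequality holds because the sum alternates, has terms of decreasing size, and ends with a negative term.

When its turn comes, $\delta_i=c_i$ by the definition of $\varphi_i$.

Steps 1 and 3 show that the greedy rule follows the plan, up to the order of equal, commuting gate steps. The run ends at $u^\omega$ with a step of size $c_M=\tau$.

*Step 4: the size of $\varphi$.* From now on constants may depend on the fixed $\kappa$. The entries of $\varphi$ on the $8p^2$ gates are $O(1)$. Together with (10), this gives

$$\Big\|\varphi-\sum_s\bar\varphi_s\mathbf 1_{P_s}\Big\|=O(p).$$

By Lemma 3.3, for every $x$,

$$|\langle\varphi,x\rangle|\le O(1)\sum_s|S_s(x)|+O(p)\|x\|\le O(p)\,\|x\|_G .$$

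So $\|\varphi\|_{G^{-1}}=O(p)$. The same lemma gives $\|d\|_G^2\ge\frac\kappa2\|d\|^2$, which is at least a positive constant times $p^4$. Taking $p$ large completes the proof. □

## 4. Reaching the cycle from zero.

We now add further coordinates, called *starters*. Each takes a single step and then rests at its value in the solution. Their steps steer the other coordinates onto the cycle.

**Theorem 4.1.** *For every $\theta>1/9$ there is a constant $c(\theta)>0$ with the following property. Whenever $\lambda,\tau>0$ satisfy $\lambda\tau\le c(\theta)$, there are a matrix $A$ with unit columns and a vector $f$ such that:*

1. *problem (1) has a unique solution;*
2. *every solve of the algorithm of §1.1 is θ-accurate;*
3. *the iterates $u^k$ eventually alternate between two points, neither of which satisfies $Au=f$.*

*This holds however ties are broken, and $A$ may be taken with fewer rows than columns.*

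*Proof.* Choose $0<\varepsilon<1/3$ with

$$\frac{(1+4\varepsilon)^2}{9-24\varepsilon}<\theta, \tag{13}$$

and take $G,\tau,u^\pm,\varphi$ from Proposition 3.2. Call the coordinates of $G$ *old*, and put $\bar u=(u^++u^-)/2$.

We construct an example for this $\tau$ and for every $\mu\ge\mu_0$, where $\mu_0$ depends only on these data. This suffices, since scaling $f$, $\mu$ and $\tau$ by a common factor scales all the iterates. Below, $R$ denotes constants that depend only on the same data.

*Step 1: a plan for the old coordinates.* Let $j_2,\dots,j_{J+1}$ list the support of $u^-$ twice, and put $K=J+3$. We prescribe the old part $v^k$ of the iterate and the old part $b^k$ of $A^\top r^k$ at the end of solve $k$:

$$\begin{aligned}
&v^0=v^1=0,&&b^0=0,\quad b^1=\tfrac23\mu\mathbf 1,\\
&v^k=v^{k-1}+\tfrac12u^-_{j_k}e_{j_k},&&b^k=\mu\mathbf 1\qquad(2\le k\le J+1),\\
&v^{K-1}=u^+,&&b^{K-1}=\mu\mathbf 1+\varphi-\tfrac14Gd,\\
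&v^K=u^-,&&b^K=\mu\mathbf 1+\varphi+\tfrac14Gd.
\end{aligned}$$

Note that $v^{J+1}=u^-$. From solve $K-1$ onward, the old coordinates are to perform runs $+1$ and $-1$ alternately.

For $2\le k\le K$ define

$$\psi_k=2b^{k-1}-b^{k-2}-b^k-G(v^k-v^{k-1}). \tag{14}$$

The sum telescopes:

$$\sum_{k=2}^K\psi_k=b^1-\tfrac12Gd-Gu^-=b^1-G\bar u. \tag{15}$$

*Step 2: the starters.* Let $N$ be a large integer, chosen after $\mu$. In the rest of the proof, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with everything else fixed.

For each $k=2,\dots,K$, add a group of $N$ starters. Put

$$Y_k=\sum_{t=1}^{k-1}(\bar u-v^t)+(\bar u-v^{k-1}),$$

and let $z_k=\mu/(k-1)+O(1/N)$ solve the quadratic equation

$$(k-1)z_k+\frac{\langle\psi_k,Y_k\rangle}{Nz_k}=\mu. \tag{16}$$

Let $B$ have one column $\psi_k/(Nz_k)$ for each starter in group $k$. Then $\|B\|=O(N^{-1/2})$, so

$$\hat G=\begin{pmatrix}G&B\\B^\top&I\end{pmatrix}$$

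is positive definite for large $N$. Take $A=\hat G^{1/2}$, which has unit columns. Take $f=Az$, where $z$ equals $\bar u$ on the old coordinates and $z_k$ on group $k$. Since $A$ is invertible, $z$ is the unique solution of (1). By (15), the old part of $A^\top f$ is $b^1$.

The full plan is as follows. Nothing moves in solves 0 and 1. In solve $k$, for $2\le k\le K$, the starters of group $k$ first rise from $0$ to $z_k$, and the old coordinates then make their planned steps. No starter moves after solve $K$.

*Step 3: the algorithm follows the plan.* Solve 0 is trivial, since $f^0=0$. At any moment of solve $k\ge1$, the correlation vector is

$$b:=A^\top(f^k-Au)=\hat GX,\qquad X=\sum_{t=2}^k(z-u^t)+(z-u).$$

Along the plan, the old part $X_{\rm old}$ is bounded independently of $k$ and $N$, because $u^++u^-=2\bar u$. At the start of solve $k$, for $2\le k\le K$, it equals $Y_k$.

For a starter in group $t$, the entry of $b$ is

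$$\frac{\langle\psi_t,X_{\rm old}\rangle}{Nz_t}+\begin{cases}kz_t&\text{before its step,}\\(t-1)z_t&\text{after it.}\end{cases} \tag{17}$$

By (16), its proposal in solve $t$ is exactly $z_t$ until it moves. At all other times its proposal is $O(1/N)$.

In solve 1 the old entries of $b$ are $\frac23\mu$, and those of the groups $t\ge3$ lie in $(0,\mu)$. Since $Y_2=2\bar u$, the entries of group 2 equal $\mu-\langle\psi_2,\bar u\rangle/(Nz_2)$. These also lie in $(0,\mu)$, because $\psi_2=\frac13\mu\mathbf 1-Gv^2$ is positive for large $\mu_0$. So $u=0$ minimizes $E_1$, and nothing moves.

Now let $2\le k\le K$. While the starters of group $k$ rise, (4) and (14) show that the old part of $b$ moves along the segment

$$\text{from}\quad 2b^{k-1}-b^{k-2}\quad\text{to}\quad b^k+G(v^k-v^{k-1}).$$

For $k=2,3$ the first endpoint is $\frac43\mu\mathbf 1$. All the other endpoints are within $R$ of $\mu\mathbf 1$. We take $\mu_0$ large enough that (6) applies to the old coordinates, both here and during the runs.

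The old proposals are then at most $\mu/3+R$ for $k=2,3$, and at most $R$ for $k\ge4$. For large $\mu_0$, both these bounds and $\tau$ are smaller than $z_k$. Hence all the starters of group $k$ rise first, and the solve continues.

After they have risen, there are two cases.

- If $k\le J+1$, the old part of $g$ is $\frac12u^-_{j_k}Ge_{j_k}$. The off-diagonal entries of $G$ have absolute value less than 1, so $j_k$ is selected. Its step is $\frac12u^-_{j_k}<\tau$, which ends the solve as planned.
- If $k=K-1$ or $k=K$, the old state is $(u^-,\varphi+\frac34Gd)$ or $(u^+,\varphi-\frac34Gd)$ respectively. Proposition 3.2 applies. The starters do not interfere, as their proposals are $O(1/N)<\tau$.

By (4), solve $K+1$ starts with the old state $(u^-,\varphi+\frac34Gd)$. In general, run $\omega$ ends with $g=\varphi-\frac14\omega Gd$, and the update (2) changes this to $\varphi-\frac34\omega Gd$. So the two runs alternate forever. On the cycle, $u^k-z=\pm(d/2,0)$, which proves claim 3.

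*Step 4: every solve is θ-accurate.* For any $s\in\partial|u|_1$, convexity gives

$$E_k(u')\ge E_k(u)+\langle\mu s-b,u'-u\rangle+\tfrac12\|u'-u\|_{\hat G}^2 .$$

Minimizing over $u'$,

$$E_k(u)-\min E_k\le\tfrac12\|b-\mu s\|_{\hat G^{-1}}^2. \tag{18}$$

At the end of a solve $k\ge2$, take $s_i=1$ on the old coordinates and on the starters that have moved. On the other starters take $s_i=\min(b_i/\mu,1)$. By (17), the starter part of $b-\mu s$ has norm $O(N^{-1/2})$. Also $\hat G^{-1}=\operatorname{diag}(G^{-1},I)+O(N^{-1/2})$ in operator norm.

Solves 0 and 1 have zero gap. For $2\le k\le K$, the final gap is $O(1)$ by (18). The initial gap is at least $Nz_k^2/2$, which is the decrease produced by the starters. So (3) holds for large $N$.

For $k>K$, suppose that the solve performs run $\omega$. By (18), its final gap is at most

$$\tfrac12\|\varphi-\tfrac14\omega Gd\|_{G^{-1}}^2+o(1)\le\frac{(1+4\varepsilon)^2}{32}\|d\|_G^2+o(1),$$

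uniformly in $k$. To bound the initial gap, compare the starting point with the point whose old part is $u^{-\omega}+\frac34\omega d\ge0$. The energy there is lower by

$$\tfrac34\omega\langle\varphi,d\rangle+\tfrac9{32}\|d\|_G^2\ge\frac{9-24\varepsilon}{32}\|d\|_G^2 .$$

By (13), condition (3) holds for large $N$. This proves claim 2.

Finally, replace $A$ by $\operatorname{diag}(A,A')$ and $f$ by $(f,0)$, where $A'$ is any wide matrix with unit columns. The added coordinates always propose zero, and they vanish in the unique solution. So all three claims persist for a wide matrix. □

## 5. Comparison to other results.

The Bregman iteration (2) is an augmented Lagrangian method [15]. Classical convergence results for inexact solves assume summable errors [13]. Eckstein and Silva [6] give a relative error test that uses subgradients and an auxiliary sequence. Li and Qu [9] bound the gap at a warm start in a proximal method with varying penalty and prescribed tolerances. Cipolla and Gondzio [4] show that a problem-dependent constant number of inner iterations suffices for strongly convex quadratic programs.

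The closest precedent for our constant is the inexact Uzawa method for linear symmetric saddle point systems. Bramble, Pasciak and Vassilev [2] analyze inner solvers with a fixed relative error, and Bacuta [1] proves convergence when that error is below $1/3$. Theorem 2.2 is the counterpart for the nonsmooth problem (1), with errors measured in energy. Its proof uses two known ideas. Combining the primal and dual gaps into one potential comes from Hong and Luo [8], who need a sufficiently small multiplier step. The passage to the optimal dual face is the mechanism behind the error forgetting property of Yin and Osher [14].

On the negative side, Chen, He, Ye and Yuan [3] show that one cyclic sweep per multiplier update can diverge. There the order of the steps is fixed in advance, and no accuracy threshold is identified. Nutini et al. [12] observe that the longest-step rule can pass over a short step with a large energy decrease, which is the feature that our falling coordinates and gates exploit. We know of no earlier example in which a greedy inner solver reaches the threshold for arbitrary solvers. Theorem 4.1 does so with the initialization, normalization and stopping test of [10].

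## 6. Conclusion.

For Bregman iteration with warm-started longest-step sweeps, the supremum of the values of θ for which (3) guarantees convergence is exactly $1/9$. This is also the value for arbitrary inner solvers. In the worst case, then, greedy selection does not reduce the accuracy that the subproblems require.

Our matrices are specially designed, and their size grows as θ approaches $1/9$. We make no claim about random matrices or about the stability of the cycle, and we leave the endpoint $\theta=1/9$ open for greedy sweeps. The other two greedy rules discussed in [10], largest energy decrease and steepest directional derivative, make the same choices in Table 1. Their thresholds therefore lie between $1/9$ and $1/5$, and the exact values remain open.
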